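# Minimax Rates and the Number of Pure Subjects in Covariate Adjusted Functional Mixed Membership Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed membership models describe each subject as a convex combination of $K$ latent features, which are commonly made identifiable by assuming one pure subject per feature. In this manuscript, we determine how many pure subjects are needed to *estimate* the features in the covariate adjusted functional model of Marco et al. (2024a), and how accurate the estimates can be. We consider $N$ curves on a fixed grid, bounded parameters, features that are separated by their covariate effects, and allocations drawn from an unknown law independently of the covariates.

Suppose that the covariates are Gaussian and that, for each feature, a subject is pure with probability at least $p$, where $1/N\le p\le p_0<1/K$. We prove that the minimax error for the feature means and within-feature covariances has exact order $\{\log(1/p)/\log N\}^2$. Uniform consistency thus requires $N^{1-o(1)}$ pure subjects, and the rate is only $(\log N)^{-2}$ when 99% of the subjects are pure. The rate is also $(\log N)^{-2}$ when the allocation density is within any fixed relative error of a known Dirichlet mixture. For the covariate effects, we also find the exact rate under bounded continuous covariates and under covariate tails $\exp(-\|x\|^\gamma)$, for every $\gamma>0$. Gaussian tails mark a transition: $N^t$ pure subjects, with $0<t<1$, suffice to estimate these effects if and only if $\gamma<2$.

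## 1 Introduction

Mixed membership analysis explains the heterogeneity of a population through a few extreme profiles, called features, and places each subject between them. The features are the vertices of a latent simplex, and their interpretation is often the purpose of the analysis. Since a larger simplex fits the data equally well, some assumption has to fix the vertices. The most common one is the *separability condition* (Donoho and Stodden, 2003), which asks that each feature have a *pure subject* who belongs to it alone.

Convergence rates for mixed membership models are best understood when the information per subject grows, as for long documents (Nguyen, 2015) and large networks (Jin and Ke, 2017), or when the allocations follow a parametric law (Nguyen and Ho, 2026). For functional data, the consistency theory of Marco et al. (2024b) conditions on the allocations. Dharmawan and Chin (2026) recently showed that identification can be very weak in a scalar two-feature version of that model, with Beta allocations and no covariates. By matching five cumulants, they bound the sample size needed to distinguish graded from hard membership. To our knowledge, no minimax rate for the features is available when the allocation law in the functional model is unknown.

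Our work is motivated by Marco et al. (2024a), who let the feature means depend on covariates in order to study how EEG spectra change with age. Their Lemma 2.1 states that separability, together with rank and sampling conditions, identifies the model. Their simulations, which use Gaussian covariates and allocations from a Dirichlet mixture, show errors that decrease with the sample size. It is natural to ask whether the identifiability statement can be improved to a consistency theorem, and the simulation evidence to a polynomial rate.

In this manuscript, we show that for Gaussian covariates and a fixed grid, neither improvement is possible uniformly over the allocations, and we find the best statements that are true. The number of pure subjects must be $N^{1-o(1)}$. The optimal rate is $(\log N)^{-2}$, both when a fixed fraction of the subjects is pure and in small neighborhoods of a Dirichlet mixture. The lower bounds hold near every parameter value in our parameter space. The upper bounds match them up to constants, with all means and covariances unknown, provided that the covariate effects separate the features. The covariates are what allow us to remove the unknown, allocation-dependent noise, and the optimal rate depends on their tails.

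Section 2.1 specifies the model. Sections 2.2 and 2.3 give the minimax rates under separability and near Dirichlet laws, and Section 2.4 gives the local lower bounds. Section 2.5 relates these results to deconvolution and random coefficient regression. Section 3 applies them to the designs of Marco et al. (2024a), and Section 4 discusses what remains open. All proofs are in the Supplemental Materials.

## 2 Estimation of Covariate Adjusted Functional Features

### 2.1 Model and Parameter Specification

Feature $k\in\{1,\dots,K\}$, with $K\ge2$, has an intercept $\nu_k\in\mathbb R^P$, a covariate effect $\eta_k\in\mathbb R^{P\times R}$, and pseudo-eigenfunction coefficients $\Phi_k\in\mathbb R^{P\times M}$. Its covariance is $\Sigma_k=\Phi_k\Phi_k^\top$. Let $\Delta$ be the unit simplex, with vertices $e_1,\dots,e_K$. Write $\nu(z)=\sum_kz_k\nu_k$, and define $\eta(z)$ and $\Phi(z)$ in the same way. The model of Marco et al. (2024a) is

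$$
Y_i\mid z_i,x_i\sim\mathcal N\Big(\mathbf S^\top\{\nu(z_i)+\eta(z_i)x_i\},\ \mathbf S^\top\Phi(z_i)\Phi(z_i)^\top\mathbf S+\sigma^2I_n\Big),\tag{1}
$$

independently for $i=1,\dots,N$. Here $\mathbf S\in\mathbb R^{P\times n}$ contains the basis functions evaluated on the grid. We observe the pairs $(x_i,Y_i)$, and we collect the feature parameters and $\sigma^2$ in $\theta$. Norms are Euclidean for vectors and operator norms for matrices.

The dimensions $K,P,R,M,n$ and the constants $A,B,\kappa>0$ below are fixed and known. We assume the following throughout.

1. **Grid.** All curves are observed on one grid, and $\mathbf S$ has rank $P<n$.

2. **Sampling.** The allocations $z_i$ are i.i.d. from an unknown law $G$ on $\Delta$. The covariates $x_i$ are i.i.d., independent of the allocations, and have a fixed density $q$ with *tail index* $\gamma\in(0,\infty]$. For $\gamma<\infty$, this means that
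$$q(x)\ge A^{-1}e^{-A\|x\|^\gamma},\qquad \Pr(\|x_i\|>s)\le Ae^{-s^\gamma/A}\qquad(x\in\mathbb R^R,\ s>0).$$
For $\gamma=\infty$, it means that $\|x_i\|\le A$ and that $q\ge1/A$ on $\{\|x\|\le1/A\}$.

3. **Features.** The parameter lies in the open set $\Theta$, assumed nonempty, defined by two requirements. First, $\|\nu_k\|,\|\eta_k\|,\|\Phi_k\|<B$ and $1/B<\sigma^2<B$. Second, for each $k$ there are unit vectors $b\in\mathbb R^P$ and $v\in\mathbb R^R$ with
$$b^\top(\eta_k-\eta_{k'})v>\kappa\qquad\text{for all }k'\ne k.\tag{2}$$

Nondegenerate Gaussian covariates have $\gamma=2$. Condition (2) says that each feature responds more strongly than the others to some covariate direction, in some contrast of the curve. For $K=2$ it reduces to $\|\eta_1-\eta_2\|>\kappa$.

We use two losses, both minimized over permutations $\pi$ of the labels:

$$
d_\eta(\theta,\theta^*)=\min_\pi\max_k\|\eta_k-\eta^*_{\pi(k)}\|,
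$$

$$
d(\theta,\theta^*)=\min_\pi\max_k\Big\{\|\nu_k-\nu^*_{\pi(k)}\|+\|\eta_k-\eta^*_{\pi(k)}\|+\|\Sigma_k-\Sigma^*_{\pi(k)}\|\Big\}.
$$

For a class $\mathcal G$ of allocation laws, the minimax risk is

$$\mathfrak R_N(\mathcal G;d)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ G\in\mathcal G}\mathbb E_{\theta,G}\,d(\hat\theta,\theta),$$

and likewise for $d_\eta$. We write $L=\log N$ and use $\asymp$ for equality up to constant factors for all large $N$. Constants may depend on every fixed quantity, but not on $N$ or on the probability $p$ introduced next.

### 2.2 Minimax Rates under the Separability Condition

Fix $p_0\in(0,1/K)$. For $1/N\le p\le p_0$, let

$$\mathcal G(p)=\big\{G:\ G(\{e_k\})\ge p\text{ for every }k\big\}.$$

Each feature then has at least $Np$ pure subjects in expectation. With $\ell=\log(1/p)$, define

$$
r_\gamma(N,p)=\begin{cases}
\min\{1,\ (\ell\log L/L)^2\}, & 2<\gamma\le\infty,\\[2pt]
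(\ell/L)^2, & \gamma=2,\\[2pt]
\min\{1,\ \ell^2L^{-3/2}[\log(eNp)]^{-1/\gamma}\}, & 0<\gamma<2.
\end{cases}
$$

**Theorem 2.1.** *Under Assumptions 1–3, uniformly over $1/N\le p\le p_0$,*

$$\mathfrak R_N(\mathcal G(p);d_\eta)\asymp r_\gamma(N,p).$$

*If $\gamma\ge2$, the same holds for the full loss $d$. If $\gamma<2$, it holds for $d$ when $p\ge N^{-c_\star}$, where $c_\star>0$ is a constant.*

The theorem covers the range from one expected pure subject to a population that is almost entirely pure. For example, $p=0.99/K$ is allowed. It also determines how many pure subjects are needed.

**Corollary 2.2.** *Under Assumptions 1–3, let $1/N\le p_N\le p_0$. Then $\mathfrak R_N(\mathcal G(p_N);d_\eta)\to0$ if and only if the following holds.*

| Covariate tails | Condition |
|---|---|
| Bounded or lighter than Gaussian ($\gamma>2$) | $Np_N=N^{1-o(1/\log\log N)}$ |
| Gaussian type ($\gamma=2$) | $Np_N=N^{1-o(1)}$ |
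| Heavier than Gaussian ($\gamma<2$) | $\log(Np_N)/(\log N)^{\gamma/2}\to\infty$ |

### 2.3 Minimax Rates near Dirichlet Allocations

A Bayesian analysis typically fixes the scale of the simplex through a Dirichlet law, under which no subject is exactly pure. One might hope that approximate knowledge of this law permits a much faster rate. Let $G_\circ$ be a known finite mixture of Dirichlet laws, fix $\delta\in(0,1)$, and set

$$\mathcal D_\delta=\big\{G\ll G_\circ:\ |dG/dG_\circ-1|\le\delta\big\},\qquad
\rho_\gamma(N)=\begin{cases}(\log L/L)^2,&\gamma>2,\\ L^{-3/2-1/\gamma},&\gamma\le2.\end{cases}$$

**Theorem 2.3.** *Under Assumptions 1–3,*

$$\mathfrak R_N(\mathcal D_\delta;d_\eta)\asymp\mathfrak R_N(\mathcal D_\delta;d)\asymp\rho_\gamma(N).$$

Thus knowing the allocation density to within one percent at every point gives the same rate as having a fixed fraction of pure subjects.

### 2.4 Local Lower Bounds

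The slow rates are not caused by a few unfavorable feature configurations. Let $\mathbb P^N_{\theta,G}$ be the law of the sample, and let TV denote total variation distance.

**Theorem 2.4.** *Suppose that Assumptions 1–3 hold, except that the covariates need only satisfy the upper tail bound (boundedness, if $\gamma=\infty$). Fix $\theta\in\Theta$, and suppose that $\gamma\le2$ or $\Phi_1=\dots=\Phi_K$. There are constants $c,C>0$, which may depend on $\theta$, such that the following hold for all large $N$.*

*(a) For each $p\in[1/N,p_0]$, there are $\theta^*\in\Theta$ and $G,G^*\in\mathcal G(p)$ with*

$$d_\eta(\theta,\theta^*)\ge c\,r_\gamma(N,p),\qquad \mathrm{TV}(\mathbb P^N_{\theta,G},\mathbb P^N_{\theta^*,G^*})\le1/4.$$

*(b) There are $\theta^*\in\Theta$ and $G^*\in\mathcal D_\delta$ with*

$$d_\eta(\theta,\theta^*)\ge c\,\delta\rho_\gamma(N),\qquad \mathrm{TV}(\mathbb P^N_{\theta,G_\circ},\mathbb P^N_{\theta^*,G^*})\le C/N.$$

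*If $\gamma>2$ and the $\Phi_k$ are arbitrary, both parts hold with $r_2$ and $\rho_2$ in place of $r_\gamma$ and $\rho_\gamma$.*

Part (b) also limits uncertainty quantification. Suppose that a confidence or credible set has 95% coverage throughout $\Theta\times\mathcal D_\delta$. Under $(\theta,G_\circ)$, it contains both $\theta$ and $\theta^*$ with probability at least $0.9-C/N$. Its diameter can therefore shrink only logarithmically, even when the Dirichlet mixture is exactly correct.

Marco et al. (2024a) treat the allocations as fixed parameters in their identifiability lemma, and part (a) transfers to that setting. Both laws in its proof have an absolutely continuous component of mass bounded away from zero. Suppose that $Np\to\infty$. With probability tending to one, the sample then has at least $Np/2$ pure subjects per feature, and the matrices $z_iz_i^\top$ span the symmetric matrices, which is their rank condition. Conditioning on the allocations gives the same lower bound for the worst case over fixed allocation matrices with these two properties.

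### 2.5 Relationship to Deconvolution and Random Coefficient Regression

Estimating a feature resembles estimating the boundary of a support from noisy data (Goldenshluger and Tsybakov, 2004). For a uniform law on a convex body observed with known Gaussian noise, Brunel et al. (2021) prove an upper bound of order $\log\log N/\sqrt{\log N}$ and lower bounds of order $(\log N)^{-2/\tau}$, $\tau\in(0,1)$. Capitao-Miniconi et al. (2023) treat general supports and unknown noise, with rates no faster than $1/\log N$. These results concern different classes and do not apply to (1), where the noise covariance is unknown and varies with the latent allocation.

Model (1) is also a random coefficient regression (Beran and Hall, 1992). In such models, the data determine the characteristic function of the coefficients on a cone whose opening depends on the range of the covariates. Gaillac and Gautier (2022) extrapolate beyond this cone, and Holzmann and Meister (2020) show how the design tails affect density estimation. We use the same extrapolation principle, with a minimum distance estimator in the spirit of Beran and Millar (1994). Our targets are the vertices of the support, which may carry very little mass.

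Several of our other tools are classical. Lower bounds by moment matching go back to Lepski et al. (1999), and Wu and Yang (2019) combine them with Chebyshev polynomials. One regime uses the second moment argument for sparse mixtures (see Donoho and Jin, 2004) and a maximum-type estimator like that of Brunel et al. (2021). The fact that a polynomial weight of degree $D$ can concentrate a measure within $D^{-2}$ of an endpoint is familiar from polynomial optimization (de Klerk and Laurent, 2020).

The main new step is a band-limited version of such a weight, built from powers of the Fejér kernel (Lemmas S2 and S3). It isolates one vertex at the optimal resolution, and it recovers the slope, intercept and covariance of that feature together.

## 3 Implications for the Simulation and EEG Designs

The two covariate-dependent scenarios in the first simulation study of Marco et al. (2024a) have $K=2$, $P=8$, $n=25$, Gaussian covariates, and $\eta_1\ne\eta_2$. The allocations follow a mixture of three Dirichlet laws. Theorem 2.3 therefore applies, and the optimal rate in any neighborhood $\mathcal D_\delta$ of that law is $(\log N)^{-2}$. This is compatible with the decreasing errors that they report. By Theorem 2.4(b), however, a method that converges faster at the simulated law has errors of order at least $(\log N)^{-2}$ along a sequence of nearby models.

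In their EEG study, the covariates are functions of age and diagnosis, and so are bounded. The lower bounds do not require a covariate density, and they cover such designs. Adding children, while keeping the information per child fixed, improves the worst-case error for the extreme spectra only logarithmically. These statements are asymptotic and do not give numerical error bounds for the 97 children in that study.

## 4 Discussion

We have found the minimax rate for the covariate effects in model (1), as a function of the sample size, the frequency of pure subjects, and the covariate tails. For Gaussian or lighter tails, the same rate applies to the intercepts and within-feature covariances. The gap between identification and estimation is large: one pure subject per feature is assumed for the former, while Gaussian covariates require $N^{1-o(1)}$ for the latter.

Our upper bounds are information-theoretic. The estimators use the constants defining the model class, and we do not claim that they are computationally efficient. They rely on (2), so they do not cover the model without covariates. We have not treated the cross-covariances, which enter (1) only through $\Phi_k\Phi_{k'}^\top+\Phi_{k'}\Phi_k^\top$.

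Three further questions remain open. For $\gamma<2$ and very few pure subjects, we have the sharp rate for the covariate effects only. For $\gamma>2$, the global rate is sharp, but the local lower bound at unequal $\Phi_k$ is smaller by a factor of up to $(\log\log N)^2$. Finally, the rates may change if the grid or the basis grows with $N$.

---

# Supplemental Materials

Throughout, $N$ is large, and $c,C$ denote positive constants that may change between occurrences. We write $T_j$ for the Chebyshev polynomial of degree $j$ and $[u]$ for the unit mass at $u$. We set $1/\gamma=0$ when $\gamma=\infty$.

Let $U_i=(\mathbf S\mathbf S^\top)^{-1}\mathbf SY_i$. Then

$$U_i\mid z_i,x_i\sim\mathcal N\big(\nu(z_i)+\eta(z_i)x_i,\ V(z_i)\big),\qquad V(z)=\Phi(z)\Phi(z)^\top+\sigma^2(\mathbf S\mathbf S^\top)^{-1}.\tag{S1}$$

The residual $Y_i-\mathbf S^\top U_i$ is independent of $(x_i,z_i,U_i)$, and its law depends only on $\sigma^2$. The eigenvalues of $V(z)$ lie in $[c,C]$, uniformly over $\Theta\times\Delta$.

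## S1 Proof of Theorem 2.4

All our alternatives leave $\sigma^2$ unchanged, so it suffices to compare the laws of $(x_i,U_i)$. Write $\vartheta_k=(\nu_k,\eta_k,\Phi_k)$.

### S1.1 Moment Matching

For $\zeta,\zeta'\in\Delta$, put $z(u)=\zeta+u(\zeta'-\zeta)$. Let $f_u(\cdot\mid x)$ be the Gaussian density (S1) at $z(u)$. It is defined for every real $u$, even if $z(u)\notin\Delta$.

**Lemma S1.** *There are constants $\tau_0\in(0,1]$ and $C$, uniform in $\theta\in\Theta$, $\zeta$ and $\zeta'$, with the following property. Let $0<2w\le\tau\le\tau_0$. Let $\mu$ be a signed measure on $[-w,w]$, of total variation norm at most $2$, that annihilates all polynomials of degree at most $D$. Then*

$$\Big\|\int f_u(\cdot\mid x)\,d\mu(u)\Big\|_1\le C(w/\tau)^D\exp\{C\tau^2(1+\|x\|)^2\}.$$

*If all $\Phi_k$ are equal, the restriction $\tau\le\tau_0$ is unnecessary.*

*Proof.* The mean $m(u)=\nu(z(u))+\eta(z(u))x$ and the covariance $V_u=V(z(u))$ are polynomials in $u$, so they extend to complex $u$. For small $\tau_0$ and $|u|\le2\tau_0$, we have $\operatorname{Re}V_u^{-1}\succeq cI$ and $\|V_u^{-1}\|\le C$, and $(\det V_u)^{-1/2}$ has a bounded holomorphic branch. If the $\Phi_k$ are equal, then $V_u$ is constant and these statements hold on all of $\mathbb C$.

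Write $y-m(u)=y_1-iy_2$, with $y_1,y_2$ real. Then

$$\operatorname{Re}\{(y_1-iy_2)^\top V_u^{-1}(y_1-iy_2)\}\ge c\|y_1\|^2-C\|y_1\|\|y_2\|-C\|y_2\|^2\ge\tfrac c2\|y_1\|^2-C'\|y_2\|^2.$$

On $|u|=\tau$, we have $\|y_2\|=\|\operatorname{Im}m(u)\|\le2B\tau(1+\|x\|)$. Integrating over $y$ gives

$$\|f_u(\cdot\mid x)\|_1\le J:=C\exp\{C\tau^2(1+\|x\|)^2\}.$$

By Cauchy's formula and Fubini's theorem, the $j$th Taylor coefficient of $u\mapsto f_u(\cdot\mid x)$ has $L^1$ norm at most $J\tau^{-j}$. The terms with $j\le D$ vanish on integration against $\mu$. The others contribute at most $2J\sum_{j>D}(w/\tau)^j\le2J(w/\tau)^D$. ∎

We apply the lemma with the following choices, where $C_1$ is a large constant:

$$
\begin{array}{llll}
\gamma\le2:&\tau=\tau_0L^{1/2-1/\gamma},&w=\tau/e,&D=\lceil C_1L\rceil;\\[2pt]
\gamma>2,\text{ equal }\Phi_k:&\tau=L^{1/2-1/\gamma},&w=1/2,&D=\lceil C_1L/\log L\rceil.
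\end{array}\tag{S2}
$$

In both cases, $w\le1/2$ and $w/D^2\asymp\rho_\gamma(N)$. Outside an event of probability $N^{-2}$, we have $\|x\|\le CL^{1/\gamma}$, and hence $\tau^2(1+\|x\|)^2\le CL$. For large enough $C_1$, every $\mu$ as in Lemma S1 therefore satisfies

$$\mathbb E_x\Big\|\int f_u(\cdot\mid x)\,d\mu(u)\Big\|_1\le CN^{-2}.\tag{S3}$$

An upper tail bound with $\gamma>2$ implies one with $\gamma=2$. The last sentence of the theorem thus follows from the case $\gamma=2$.

### S1.2 Proof of Part (a)

Take $z(u)=e_1+u(e_2-e_1)$, and identify measures in $u$ with their images on this line. Define $\theta^*$ by

$$\vartheta_1^*=\vartheta_1+\epsilon(\vartheta_1-\vartheta_2),\qquad\vartheta_k^*=\vartheta_k\quad(k\ge2).$$

For $\epsilon$ below a constant depending on $\theta$, we have $\theta^*\in\Theta$ and, by (2), $d_\eta(\theta,\theta^*)\ge\kappa\epsilon$.

The simplex with vertices $z(-\epsilon),e_2,\dots,e_K$ contains $\Delta$. Given a law $\widetilde G$ on this larger simplex, let $G^*$ be the law of its barycentric coordinates. Since $\nu,\eta,\Phi$ are linear in $z$, the model $(\theta^*,G^*)$ is the mixture of (S1), with parameter $\theta$, over $z\sim\widetilde G$. It remains to construct $G$ and $\widetilde G$.

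**Case 1: $\gamma\ge2$ or $Np\ge N^{1/4}$.** Use (S2), and take

$$\epsilon=\tfrac14c^2w\min\{1,\ell^2/D^2\}\asymp r_\gamma(N,p),$$

with a small constant $c\le\min\{1/2,\,1-Kp_0\}$. Let $u_j=\frac w2\{1-\cos(j\pi/D)\}$ for $j=0,\dots,D$, and let

$$\lambda_j=\prod_{i\ne j}\frac{-\epsilon-u_i}{u_j-u_i}$$

be the Lagrange weights for evaluation at $-\epsilon$. They sum to one, $\lambda_j$ has sign $(-1)^j$, and $\lambda_0\ge1$. The polynomial $T_D(1-2u/w)$ equals $(-1)^j$ at $u_j$. Hence

$$\Lambda:=\sum_j|\lambda_j|=T_D(1+2\epsilon/w)=\cosh\big(2D\operatorname{arsinh}\sqrt{\epsilon/w}\big)\le e^{c\ell}.$$

It follows that $p(\Lambda-1)\le c\ell e^{-(1-c)\ell}\le c$.

The signed measure $\mu_0=\sum_j\lambda_j[u_j]-[0]$ has total mass zero. Since $u_0=0$ and $\lambda_0\ge1$, its positive and negative parts $\mu_0^\pm$ each have mass $(\Lambda-1)/2$. By the interpolation formula, $[0]+\mu_0^+$ and $[-\epsilon]+\mu_0^-$ have the same moments through order $D$. Define

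$$G=p([0]+\mu_0^+)+G_{\rm rest},\qquad\widetilde G=p([-\epsilon]+\mu_0^-)+G_{\rm rest}.$$

Here $G_{\rm rest}$ puts mass $p$ at each of $e_2,\dots,e_K$ and spreads the remaining mass uniformly over $\Delta$. That remaining mass is

$$1-Kp-p(\Lambda-1)/2\ge(1-Kp_0)/2.$$

Thus $G,G^*\in\mathcal G(p)$. Applying (S3) to $G-\widetilde G$ and summing over the $N$ subjects gives $\mathrm{TV}\le C/N$.

**Case 2: $\gamma<2$ and $Np<N^{1/4}$.** Here $\ell\asymp L$. Let $s=\{C\log(eNp)\}^{1/\gamma}$, with $C$ so large that $s\ge1$ and $Np\Pr(\|x\|>s)\le1/8$. Take $\epsilon=c\min\{1,\sqrt L/s\}\asymp r_\gamma(N,p)$, and set

$$G=p_0\sum_k[e_k]+(1-Kp_0)\,\mathrm{Unif}(\Delta),\qquad\widetilde G=(1-p)G+p\,[z(-\epsilon)].$$

For large $N$, both $G$ and $G^*$ belong to $\mathcal G(p)$.

Let $\mathbb Q$ be the law of one subject that agrees with $\mathbb P_{\theta^*,G^*}$ on $\{\|x\|\le s\}$ and with $\mathbb P_{\theta,G}$ elsewhere. By the choice of $s$,

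$$\mathrm{TV}(\mathbb Q^N,\mathbb P^N_{\theta^*,G^*})\le1/8.$$

For small $c$, we have $2V_0-V_{-\epsilon}\succeq V_0/2$. With $y_0=m(-\epsilon)-m(0)$ and $\|x\|\le s$, Gaussian integration gives

$$\int\frac{f_{-\epsilon}^2}{f_0}=\frac{\det V_0\ \exp\{y_0^\top(2V_0-V_{-\epsilon})^{-1}y_0\}}{\{\det V_{-\epsilon}\,\det(2V_0-V_{-\epsilon})\}^{1/2}}\le Ce^{C\epsilon^2s^2}\le CN^{1/4}.$$

The conditional density under $(\theta,G)$ is at least $p_0f_0$. Therefore

$$\chi^2(\mathbb Q\,\|\,\mathbb P_{\theta,G})\le Cp^2N^{1/4}\le CN^{-5/4}.$$

Since $1+\chi^2$ is multiplicative over products, $\mathrm{TV}(\mathbb Q^N,\mathbb P^N_{\theta,G})\to0$. The triangle inequality completes the proof. ∎

### S1.3 Proof of Part (b)

We use the weighted Markov inequality for doubling weights (Mastroianni and Totik, 2000) in the following special case. For each $a_1>0$, there is a constant $C$ such that every polynomial $Q$ of degree at most $D$ satisfies

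$$\int_0^1|Q'(u)|\,u^{a_1-1}du\le CD^2\int_0^1|Q(u)|\,u^{a_1-1}du.\tag{S4}$$

Use (S2), put $\epsilon=c\delta w/D^2$, and define

$$\vartheta_1^*=\vartheta_1,\qquad\vartheta_k^*=(\vartheta_k-\epsilon\vartheta_1)/(1-\epsilon)\quad(k\ge2).$$

For large $N$, we have $\theta^*\in\Theta$ and $d_\eta(\theta,\theta^*)\ge\kappa\epsilon$.

First suppose that $G_\circ$ is a single Dirichlet law. We can write $z=ue_1+(1-u)\zeta$, where $\zeta$ lies in the face opposite $e_1$. The variable $u$ is independent of $\zeta$ and has a Beta density $g(u)\propto u^{a_1-1}(1-u)^{a_2-1}$.

The allocation $(u,\zeta)$ under $\theta$ gives the same Gaussian law as the allocation $(u+\epsilon(1-u),\zeta)$ under $\theta^*$. The density $g_\epsilon$ of $u+\epsilon(1-u)$ vanishes on $[0,\epsilon)$, and for $u\ge w$ it satisfies

$$g_\epsilon(u)/g(u)=(1-\epsilon/u)^{a_1-1}(1-\epsilon)^{1-a_1-a_2}=1+O(\epsilon/w).\tag{S5}$$

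We now replace $g_\epsilon$ on $[0,w]$ by a function that is close to $g$ and has the same moments.

Let $\|Q\|_g=\int_0^w|Q|g$. Since $g\asymp u^{a_1-1}$ on $[0,1/2]$, rescaling (S4) gives $\|Q'\|_g\le CD^2w^{-1}\|Q\|_g$. Put $w'=(w-\epsilon)/(1-\epsilon)\in[w-\epsilon,w]$. A change of variables yields

$$\int_0^wQ\,(g_\epsilon-g)=\int_0^{w'}\{Q(u+\epsilon(1-u))-Q(u)\}\,g(u)\,du-\int_{w'}^wQg.$$

By Taylor's formula, the first term is at most

$$\sum_{j\ge1}\frac{\epsilon^j}{j!}\|Q^{(j)}\|_g\le\big(e^{C\epsilon D^2/w}-1\big)\|Q\|_g$$

in absolute value. For the second term, $g$ varies by a bounded factor on $I=[w/2,w]$, and $\sup_I|Q|\le|I|^{-1}\int_I|Q|+\int_I|Q'|$. That term is therefore at most $C\epsilon(w^{-1}\|Q\|_g+\|Q'\|_g)$ in absolute value. For small $c$, we conclude that

$$\Big|\int_0^wQ\,(g_\epsilon-g)\Big|\le\delta\|Q\|_g\qquad(\deg Q\le D).$$

By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there is a function $h_0$ with $|h_0|\le\delta$ such that $\int_0^wQ(g_\epsilon-g)=\int_0^wQh_0g$ for all these $Q$. Set $g^*=(1+h_0)g$ on $[0,w]$ and $g^*=g_\epsilon$ on $(w,1)$.

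The difference $g^*-g_\epsilon$ is supported on $[0,w]$ and annihilates polynomials of degree at most $D$. In particular, $g^*$ is a probability density. By (S5), $|g^*/g-1|\le\delta$.

Let $G^*$ be the law of $ue_1+(1-u)\zeta$ with $u\sim g^*$ independent of $\zeta$. Then $G^*\in\mathcal D_\delta$. Apply (S3), with parameter $\theta^*$, along the line from $\zeta$ to $e_1$. Averaging over $\zeta$ and summing over subjects gives $\mathrm{TV}\le C/N$.

For a finite mixture, perform this construction on each component with the same $\epsilon$, and keep the mixture weights. ∎

## S2 Proofs of Theorems 2.1 and 2.3 and Corollary 2.2

The set $\Theta$ contains parameters whose $\Phi_k$ are all equal. At such a parameter, Theorem 2.4 provides two models within total variation $1/4$. By the triangle inequality for $d_\eta$, any estimator has error at least $d_\eta(\theta,\theta^*)/2$ with probability at least $3/8$ under one of them. Since $d\ge d_\eta$, this proves all the minimax lower bounds. We turn to the upper bounds.

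### S2.1 A Common Class of Allocation Laws

For $p\in(0,1]$ and a fixed $a\ge0$, let $\mathcal M(p,a)$ consist of the laws $G$ such that

$$G(u\le t)\ge p\,y^{-a}\,G(u\le yt)\qquad(t>0,\ y\ge1)\tag{S6}$$

for every affine function $u:\Delta\to[0,1]$ with minimum zero. Taking $y=1/t$ gives $G(u\le t)\ge pt^a$ for $t\le1$.

Such a function $u$ vanishes at some vertex $e_k$. Hence $\mathcal G(p)\subset\mathcal M(p,0)$.

Under a Dirichlet law, $u(z)=(1-z_k)u(\zeta)$, where $\zeta$ lies in the opposite face and is independent of $z_k$. The distribution function of $1-z_k$ is comparable to $\min(t,1)^{a_k}$ for some $a_k>0$. Conditioning on $\zeta$ proves (S6) with $a=\max_ka_k$ and a constant $p$. Finite mixtures, and density ratios in $[1-\delta,1+\delta]$, preserve (S6) up to the constants. Thus $\mathcal D_\delta\subset\mathcal M(p,a)$ for some fixed $p$ and $a$.

### S2.2 A Band-Limited Weight

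**Lemma S2.** *Let $j\ge1$ be an integer and let $\lambda>0$. Put $\lambda_-=\min(\lambda,1)$, $\lambda_+=\max(\lambda,1)$ and $h=1/(j^2\lambda_+)$. There is a real function $F(u)=\int e^{i\omega u}d\mu(\omega)$, where $\mu$ is a complex measure on $[-2j\lambda,2j\lambda]$ of total variation norm at most $(12/\lambda_-)^j$, such that*

$$\max\{0,\,1-3u/h\}\le F(u)\le\min\{1,\,\pi h/u\}\qquad(0\le u\le1).$$

*Proof.* Define

$$\psi(t)=\frac{\cos t}{1+2t/\pi}=\frac\pi4\int_{-1}^1e^{i\omega(t+\pi/2)}\,d\omega,\qquad g(u)=\frac{1-\psi(\lambda u)}{2\lambda_-},\qquad Q(y)=\frac{1-T_j(1-2y)}{2j^2y},$$

and set

$$F(u)=Q(g(u))\,\psi(\lambda u)^2.$$

We have $\psi(0)=1$ and $|\psi'|\le1$, and $|\psi(t)|\le(1+2t/\pi)^{-1}$ for $t\ge0$. Hence $0\le g(u)\le\min\{1,\lambda_+u/2\}$ on $[0,1]$.

The polynomial $Q$ has degree $j-1$, and $Q(\sin^2t)=\sin^2(jt)/(j^2\sin^2t)$. Thus $Q(0)=1$, and $0\le Q(y)\le\min\{1,1/(j^2y)\}$ on $[0,1]$. The classical Markov inequality gives $|Q'|\le2j^2$ there.

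For $u\in[0,1]$, both factors of $F$ lie in $[0,1]$. They satisfy $Q(g(u))\ge1-u/h$ and $\psi(\lambda u)^2\ge1-2\lambda u\ge1-2u/h$, which proves the lower bound. For the upper bound, put $t=2\lambda u/\pi$. Then $g(u)\ge t/\{2\lambda_-(1+t)\}$, so

$$F(u)\le\frac{2\lambda_-(1+t)}{j^2t}\cdot\frac1{(1+t)^2}\le\frac{\pi h}{u}.$$

Under multiplication of functions, spectral supports add, and the norms of the representing measures are submultiplicative. The functions $\psi(\lambda\,\cdot)$ and $g$ have spectrum in $[-\lambda,\lambda]$ and norms at most $\pi/2$ and $2/\lambda_-$, respectively. The absolute values of the coefficients of $Q$ sum to at most $T_j(3)/2\le6^j/2$. So $F$ has spectrum in $[-(j+1)\lambda,(j+1)\lambda]$, and its norm is at most

$$\tfrac12\,6^j(2/\lambda_-)^{j-1}(\pi/2)^2\le(12/\lambda_-)^j.\qquad∎$$

From now on, let

$$m=\lceil\log_2(1/p)+2a+2\rceil.$$

**Lemma S3.** *Let $G\in\mathcal M(p,a)$, let $u$ be as in (S6), and let $F$ be as in Lemma S2. Then, with an absolute constant $C$,*

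$$I:=\int F(u)^m\,dG\ge4^{-m}(h/6)^a,\qquad\int uF(u)^m\,dG\le ChI.$$

*Proof.* Put $t_0=h/6$. Since $F\ge1/2$ on $[0,t_0]$,

$$I\ge2^{-m}G(u\le t_0)\ge2^{-m}pt_0^a\ge4^{-m}t_0^a.$$

On the set $\{2^it_0<u\le2^{i+1}t_0\}$, we have $F(u)\le2^{5-i}$. By (S6), this set has mass at most $p^{-1}2^{a(i+1)}2^mI$. Since $p^{-1}\le2^m$ and $a+1\le m/2$, its contribution to $\int uF(u)^m\,dG$ is at most

$$t_0I\,2^{(a+1)(i+1)+(7-i)m}\le t_0I\,2^{(15-i)m/2}.$$

These terms sum to at most $t_0I$ over $i\ge16$. The set $\{u\le2^{16}t_0\}$ contributes at most $2^{16}t_0I$. ∎

### S2.3 Matching the Features

For unit vectors $b$ and $v$, let $H_\theta(b,v)=\max_kb^\top\eta_kv$. Let $\mathcal U_k$ be the set of unit pairs for which $b^\top(\eta_k-\eta_{k'})v\ge\kappa/2$ for all $k'\ne k$. By (2), it contains a product of two spherical caps of radius $\kappa/(8B)$.

**Lemma S4.** *For $\theta,\theta^*\in\Theta$, we have $d_\eta(\theta,\theta^*)\le C\sup|H_\theta-H_{\theta^*}|$.*

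*Proof.* Call the supremum $h$, and let $b,v$ be independent and uniform on their spheres. The set $\mathcal U_k$ has probability at least $c$. Some index $\pi(k)$ attains the maximum defining $H_{\theta^*}$ on a subset of $\mathcal U_k$ of probability at least $c/K$. On that subset $|b^\top Xv|\le h$, where $X=\eta_k-\eta^*_{\pi(k)}$.

Suppose that $X\ne0$, and let $v_0$ be a leading right singular vector of $X$. Almost surely,

$$|b^\top Xv|\ge\|X\|\cdot|v^\top v_0|\cdot\frac{|b^\top Xv|}{\|Xv\|}.$$

The product of the last two factors has a law that does not depend on $X$ and has no atom at zero. It therefore exceeds a fixed positive constant somewhere on the subset, and so $\|X\|\le Ch$.

The $\eta_k$ are more than $\kappa$ apart, so $\pi$ is a permutation if $2Ch<\kappa$. For larger $h$, the claim follows from the boundedness of $\Theta$. ∎

### S2.4 A Stability Inequality

Let $\varphi(y\mid x)=\mathbb E(e^{iy^\top U}\mid x)$. Choose $s=cL^{1/\gamma}$, with $c$ so small that $q\ge N^{-1/4}$ on $\{\|x\|\le2s\}$. Put $c_0=1/(24R)$.

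**Proposition S5.** *There is a constant $c_2\in(0,1/2)$ with the following property. Let $D=\lfloor c_2L\rfloor$ if $\gamma\le2$, and $D=\lfloor c_2L/\log L\rfloor$ if $\gamma>2$. Suppose that $m\le D$, and that $(\theta,G)$ and $(\theta^*,G^*)$ in $\Theta\times\mathcal M(p,a)$ satisfy*

$$\sup_{\|y\|\le L,\ \|x\|\le s}|\varphi(y\mid x)-\varphi^*(y\mid x)|\le N^{-c_0},\qquad|\sigma^2-\sigma^{*2}|\le N^{-c_0}.\tag{S7}$$

*Then $d(\theta,\theta^*)\le Cm^2\rho_\gamma(N)$.*

*Proof.* Fix unit vectors $b,v$, and define

$$\alpha(z)=\frac{b^\top\eta(z)v}{2B},\qquad\beta(z)=\frac{b^\top\nu(z)}{2B},\qquad\Gamma(z)=\frac{b^\top V(z)b}{4B^2}.$$

These functions are uniformly bounded and Lipschitz on $\Delta$, and $|\alpha|\le1/2$. Stars denote the same quantities in the second model.

*Step 1: removing the noise.* For real $\omega$ and complex $\xi$, put

$$\Psi(\omega,\xi)=\int\exp\{i\omega\alpha+i\xi\beta-\xi^2\Gamma/2\}\,dG,\qquad E=\Psi-\Psi^*.$$

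For $\xi>0$, the independence of $z$ and $x$ gives

$$\Psi(\omega,\xi)=\varphi\Big(\frac{\xi b}{2B}\ \Big|\ \frac{\omega v}{\xi}\Big).$$

Let $\xi_0=c'\sqrt L$, with $c'$ to be chosen, and let $\Omega=s\xi_0$. Fix $|\omega|\le\Omega$. By (S7), $|E(\omega,\xi)|\le N^{-c_0}$ for $\xi\in[\xi_0,2\xi_0]$. Moreover, $E(\omega,\cdot)$ is entire and is bounded by $2e^{C\xi_0^2}$ on $|\xi|\le3\xi_0$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. There is an absolute $\varkappa\in(0,1)$ such that an entire function bounded by $J$ on $|\xi|\le3$, and by $\varepsilon\le J$ on $[1,2]$, is bounded by $\varepsilon^\varkappa J^{1-\varkappa}$ on $|\xi|\le1/2$. After rescaling, and for small $c'$, it gives

$$|E(\omega,\xi)|\le2N^{-c_0\varkappa}e^{C\xi_0^2}\le2N^{-4c_1}\qquad(|\xi|\le1),$$

where $c_1=c_0\varkappa/8$.

Cauchy's formula now bounds the first two $\xi$-derivatives of $E$ at $\xi=0$ by $CN^{-4c_1}$. We also have $|\partial_\omega^2E(\omega,0)|\le1$. A difference quotient with step $N^{-2c_1}$, taken inside $[-\Omega,\Omega]$, therefore gives $|\partial_\omega E(\omega,0)|\le CN^{-2c_1}$. Together, these bounds show that

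$$\Big|\int\chi e^{i\omega\alpha}dG-\int\chi^*e^{i\omega\alpha^*}dG^*\Big|\le N^{-c_1}\quad\text{for }|\omega|\le\Omega,\ \ \chi\in\{1,\ \alpha,\ \beta,\ \beta^2+\Gamma\}.\tag{S8}$$

*Step 2: choosing the weight.* Apply Lemma S2 with $j=\lfloor D/m\rfloor$ and $\lambda=\Omega/(2D)$. Then $F^m$ has spectrum in $[-\Omega,\Omega]$, and its representing measure has norm at most $(12/\lambda_-)^D$.

Recall that $\Omega\asymp L^{1/2+1/\gamma}$. If $\gamma\le2$, a small $c_2$ ensures that $\lambda\ge1$, and we have $\lambda\asymp L^{1/\gamma-1/2}$. If $\gamma>2$, then $12/\lambda_-\le L$. In both cases the norm is at most $N^{3c_2}$, and

$$L^{-C}\le h\le\min\{1,\ Cm^2\rho_\gamma(N)\}.$$

We also require $c_2\le c_1/6$.

*Step 3: concentrating near the maximum.* The conclusions of this step are symmetric in the two models, so we may assume that $\bar\alpha:=\max_\Delta\alpha\ge\max_\Delta\alpha^*$. Both $\bar\alpha-\alpha$ and $\bar\alpha-\alpha^*$ take values in $[0,1]$. By Lemma S3,

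$$I=\int F(\bar\alpha-\alpha)^m\,dG\ge N^{-2c_2}L^{-C}.$$

Integrating (S8) against the measure representing $F^m$ gives, for each of the four functions $\chi$,

$$\Big|\int\chi F(\bar\alpha-\alpha)^m\,dG-\int\chi^*F(\bar\alpha-\alpha^*)^m\,dG^*\Big|\le N^{3c_2-c_1}\le hI/2.$$

The choice $\chi=1$ shows that the second weighted measure has mass between $(1-h/2)I$ and $(1+h/2)I$. Normalize the two weighted measures to probability laws $\Pi$ and $\Pi^*$. Then

$$\Big|\int\chi\,d\Pi-\int\chi^*d\Pi^*\Big|\le Ch.\tag{S9}$$

Lemma S3 gives $\int(\bar\alpha-\alpha)\,d\Pi\le Ch$. By (S9) with $\chi=\alpha$, we also have $\int(\bar\alpha-\alpha^*)\,d\Pi^*\le Ch$. Consequently,

$$|\max\alpha-\max\alpha^*|+\int(\max\alpha-\alpha)\,d\Pi+\int(\max\alpha^*-\alpha^*)\,d\Pi^*\le Ch.\tag{S10}$$

*Step 4: recovering the features.* Since $\Theta$ is bounded, we may assume that $h$ is below a small constant. Inequality (S10) holds for every $(b,v)$. By Lemma S4, we can therefore relabel so that $\|\eta_k-\eta_k^*\|\le Ch$ for all $k$.

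Take $(b,v)\in\mathcal U_k$. In both models, feature $k$ maximizes $b^\top\eta_{k'}v$ with a margin of at least $\kappa/4$. Thus $\max\alpha-\alpha(z)$ and $\max\alpha^*-\alpha^*(z)$ are both at least $c(1-z_k)$. By (S10),

$$\int\|z-e_k\|\,d\Pi+\int\|z-e_k\|\,d\Pi^*\le Ch.$$

Lipschitz continuity and (S9) now give $|\chi(e_k)-\chi^*(e_k)|\le Ch$. Taking $\chi=\beta$ and $\chi=\beta^2+\Gamma$, we obtain

$$|b^\top(\nu_k-\nu_k^*)|+|b^\top\{V(e_k)-V^*(e_k)\}b|\le Ch$$

for all $b$ in a cap of fixed radius. The supremum over such a cap is a norm on linear forms and on quadratic forms. By rotation invariance, its equivalence constants do not depend on the center of the cap. Hence

$$\|\nu_k-\nu_k^*\|+\|V(e_k)-V^*(e_k)\|\le Ch.$$

Finally, $V(e_k)=\Sigma_k+\sigma^2(\mathbf S\mathbf S^\top)^{-1}$ and $|\sigma^2-\sigma^{*2}|\le N^{-c_0}\le h$. Thus $d(\theta,\theta^*)\le Ch$. ∎

### S2.5 The Minimum Distance Estimator

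Suppose that $m\le D$, and put $\varepsilon_N=N^{-1/(8R)}$. Let $\hat\varphi(y\mid x)$ be the average of $e^{iy^\top U_i}$ over the subjects with $\|x_i-x\|\le\varepsilon_N$, or zero if there are none. Let

$$\hat\sigma^2=\frac1{N(n-P)}\sum_i\|Y_i-\mathbf S^\top U_i\|^2.$$

Fix an $\varepsilon_N$-net of $\{\|y\|\le L\}\times\{\|x\|\le s\}$ whose size is polynomial in $N$.

Each averaging ball has probability at least $cN^{-3/8}$. It therefore contains at least $N^{1/2}$ subjects, except with probability $e^{-cN^{5/8}}$. Given the covariates and such a count, Hoeffding's inequality bounds the deviation of the average by $\varepsilon_N$, except with probability $4e^{-cN^{1/4}}$. The function $\varphi$ is $C(L+s)$-Lipschitz on the relevant region, so the bias is at most $C(L+s)\varepsilon_N$.

A union bound and a chi-squared tail bound now show that, with probability at least $1-1/N$,

$$|\hat\varphi-\varphi|\le\sqrt{\varepsilon_N}\ \text{ on the net},\qquad|\hat\sigma^2-\sigma^2|\le\sqrt{\varepsilon_N}.$$

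Choose $(\hat\theta,\hat G)\in\Theta\times\mathcal M(p,a)$ that reproduces these finitely many statistics to within $2\sqrt{\varepsilon_N}$. If there is none, use a fixed default. The choice can be made measurable by taking the first fit in a countable family whose vectors of fitted values are dense.

On the event above, a fit exists, and the Lipschitz bound shows that it satisfies (S7) with the true model. Proposition S5 and the boundedness of the loss give

$$\mathfrak R_N(\mathcal M(p,a);d)\le Cm^2\rho_\gamma(N)\qquad(m\le D).\tag{S11}$$

For $\mathcal D_\delta$, the integer $m$ is fixed. This proves Theorem 2.3.

For $\mathcal G(p)$, we have $a=0$ and $m\asymp\ell$. If $m\le D$, then $\log(eNp)\asymp L$, and (S11) is of order $r_\gamma(N,p)$. For $\gamma<2$, this case includes all $p\ge N^{-c_\star}$, with $c_\star=c_2/2$. If $m>D$ and $\gamma\ge2$, then $r_\gamma(N,p)\asymp1$, and a constant estimator attains the rate. One case remains.

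### S2.6 Few Pure Subjects and Heavy Covariate Tails

Let $\gamma<2$ and $m>D$, so that $\ell\asymp L$. We must bound the risk for $d_\eta$ by a constant multiple of

$$\min\big\{1,\ \sqrt L\,[\log(eNp)]^{-1/\gamma}\big\}.$$

We may assume that $\log(eNp)\ge L^{\gamma/2}$, since otherwise the bound is trivial. In particular, $Np\to\infty$.

Let $s_1=\{c\log(Np)\}^{1/\gamma}$, with $c$ so small that $q\ge(Np)^{-1/2}$ on $\{\|x\|\le s_1+1\}$. Cover the sphere of radius $s_1$ by $O(s_1^R)$ balls of radius $1/2$ centered on it. Every one of these balls contains the covariate of a pure subject of every feature, except with probability at most

$$Cs_1^Re^{-c\sqrt{Np}}\le C/s_1.$$

In addition, $\max_i\|U_i-\eta(z_i)x_i\|\le C\sqrt L$, except with probability $1/N$.

On these events, the statistic

$$\hat H(b,v)=s_1^{-1}\max\{b^\top U_i:\ \|x_i-s_1v\|\le1\}$$

is within $C\sqrt L/s_1$ of $H_\theta(b,v)$ for all unit $b,v$. Indeed, each $b^\top U_i/s_1$ in the maximum is within that distance of $b^\top\eta(z_i)v$, and every vertex occurs among the corresponding $z_i$.

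Choose $\hat\theta$ from a countable dense subset of $\Theta$ so that $H_{\hat\theta}$ is uniformly within twice this distance of $\hat H$, using a fixed default if this is impossible. By Lemma S4, the risk is at most

$$C(\sqrt L/s_1+1/s_1+1/N)\le C'\sqrt L/s_1.$$

This completes the proof of Theorem 2.1. ∎

### S2.7 Proof of Corollary 2.2

For $\gamma>2$, we have $r_\gamma(N,p_N)\to0$ exactly when $\ell=o(L/\log L)$. For $\gamma=2$, this happens exactly when $\ell=o(L)$. Since $Np_N=N^{1-\ell/L}$, these are the first two conditions.

For $\gamma<2$, we have $r_\gamma(N,p_N)\le\sqrt L\,[\log(eNp_N)]^{-1/\gamma}$, which proves sufficiency. Conversely, suppose that $\log(Np_N)=O(L^{\gamma/2})$ along a subsequence. Then $\ell/L\to1$ along that subsequence, and $r_\gamma(N,p_N)$ stays bounded away from zero. ∎
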